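# Controlled symmetries with few inputs: the repertoire of sparse gap-junction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Gérard and Slotine, an input chooses the behavior of a neuronal network by making a synchrony pattern flow-invariant. We ask how many patterns can be chosen in this way through $k$ input cells. In a connected network of identical reciprocal junctions, at most $d\ge3$ per cell, there are at most $(2ed)^k$, however many other cells the network has. Some such networks have at least $(d/e)^{k-2d}$. The upper bound also covers spatio-temporal symmetries that permute the synchronous clusters. One-way links behave differently: two incoming and two outgoing links per cell suffice to select every partition of the input cells, which gives $k^{(1-o(1))k}$ patterns.

## 1 Introduction

A small neural circuit is more useful if its input can make it do many different things. Gérard and Slotine [1] proposed a mechanism for this. The input decides which synchrony subspaces are flow-invariant, and a single contraction condition drives the network to whichever one was chosen. Their motivation has two parts: the variety of behaviors should be large, and the controlling input should be a small part of what the circuit receives. Their largest example, a toric grid of gap junctions, switches between two patterns using an input at every cell.

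We study how far variety and scarcity of input can be combined. Suppose that only $k$ cells receive the input, and that the designer may add any number of other cells. The selected pattern depends only on which of the $k$ signals are equal and which vanish. So there are at most $B_{k+1}$ patterns, where $B_k=k^{(1-o(1))k}$ is the number of partitions of $k$ objects. An all-to-all network has $B_k$ patterns, and one might expect a large enough sparse network to imitate it.

With identical gap junctions this is impossible. Let $N_d(k)$ be the largest number of patterns selectable through at most $k$ cells in a connected network of identical reciprocal junctions, at most $d$ per cell. We prove that, for $d\ge3$,

$$
(d/e)^{k-2d}\ \le\ N_d(k)\ \le\ (2ed)^k. \tag{1}
$$

A repertoire of $N$ patterns therefore needs at least $\log N/\log(2ed)$ input cells. With four junctions per cell, as in the grid, there are fewer than $15^k$ patterns. The bound remains exponential, with a larger base, for bounded degree and a bounded number of distinct real conductances. Reciprocity is essential: we construct a one-way network with at least $B_k$ patterns, which has fewer than $15^k$ once the reverse of every link is added.

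Earlier work on selection mostly treats one target pattern at a time. Convergence conditions are given in [1, 2, 3], lower bounds on the number of driven nodes needed to stabilize a given pattern of a linear network in [7], and networks with prescribed clusters in [8]. Flow-invariant patterns are characterized combinatorially and form a computable lattice [4, 5, 6]. We know of no earlier bound on the number of selectable patterns that is independent of the size of the network, other than $B_{k+1}$.

The closest results concern permutation groups. Stabilizers in connected graphs of bounded degree have restricted composition factors [9], and permutation groups so restricted have at most exponential order [10]. They do not give (1), because synchrony patterns need not be orbits of automorphisms. Our proof uses only joins of partitions and the arithmetic of cluster sizes. It borrows the idea of breaking symmetry by a coloring (see [11] for its history), Bochert's use of supports that meet a base in a single point [12], and the standard analysis of the greedy algorithm [13].

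Section 2 recalls the selection mechanism. Section 3 describes the arithmetic obstruction. Section 4 proves the bounds and gives the constructions. The main combinatorial proof is in the appendix.

## 2 Contraction and synchrony

The facts in this section are known [1, 2, 6]. We include short proofs in the form we need.

### 2.1 Basic results

As in [1], we use FitzHugh–Nagumo cells with diffusive coupling:

$$
\dot v_i=\varphi(v_i)-w_i+I_0+u_i(t)+\kappa\sum_j a_{ij}(v_j-v_i),\qquad \dot w_i=\beta(v_i-cw_i). \tag{2}
$$

Here $1\le i\le n$, $\varphi(v)=v(\alpha-v)(v-1)$, and $\beta,c,\kappa>0$. The conductances satisfy $a_{ij}\ge0$ and $a_{ii}=0$. We write the coupling term as $-\kappa(Lv)_i$. An *input* is a bounded continuous function $u:\mathbb R\to\mathbb R^n$ that vanishes outside a fixed set of at most $k$ *input cells*, where $k\ge1$.

The network is *reciprocal* if $a_{ij}=a_{ji}$. A *$d$-junction network* is a connected reciprocal network in which the $a_{ij}$ are integers and $\sum_ja_{ij}\le d$ for every $i$. The toric grid is a 4-junction network.

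A *pattern* $P$ is a partition of the cells into *clusters*. We write $P\le Q$ if $Q$ is coarser than or equal to $P$. The *join* $P\vee Q$ is the finest common coarsening. Let $\mathcal M_P$ be the subspace of states in which $v$ and $w$ are constant on each cluster.

For a set $D$ of cells, put $a(i,D)=\sum_{j\in D}a_{ij}$. Call $P$ *balanced* if, for any two distinct clusters $C$ and $D$, the number $a(i,D)$ is the same for all $i\in C$. We then denote it by $a(C,D)$. Such partitions are also called exo-balanced or almost equitable.

**Lemma 1.** *The subspace $\mathcal M_P$ is flow-invariant if and only if $P$ is balanced and cells in the same cluster receive the same input. The join of two balanced patterns is balanced.*

*Proof.* Evaluating (2) at the origin gives the condition on the input. Given that condition, invariance means that $L$ preserves the vectors that are constant on clusters. Testing on the indicators of clusters shows that this is equivalent to balance. The last claim follows from $\mathcal M_{P\vee Q}=\mathcal M_P\cap\mathcal M_Q$. ∎

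The pattern of single cells is balanced. So each input $u$ has a coarsest balanced pattern $P(u)$ on whose clusters it is constant. We say that $u$ *selects* $P(u)$. The subspace $\mathcal M_{P(u)}$ is the smallest flow-invariant synchrony subspace. The *repertoire* of the network is the set of all $P(u)$.

### 2.2 Contraction toward the selected pattern

Suppose that the network is connected and that each cell has equal incoming and outgoing total conductance. This includes every connected reciprocal network. Then

$$
x^TLx=\tfrac12\sum_{i,j}a_{ij}(x_i-x_j)^2,
$$

so there is $\lambda>0$ such that $x^TLx\ge\lambda\|x\|^2$ whenever $\sum_ix_i=0$. Put $\mu=\max\varphi'=(\alpha^2-\alpha+1)/3$. The next lemma is the use made in [1] of contraction toward full synchrony.

**Lemma 2.** *In such a network all trajectories are bounded for $t\ge0$. If $\kappa\lambda>\mu$, then for every input $u$ they converge exponentially to $\mathcal M_{P(u)}$.*

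*Proof.* The derivative of $\frac12(\|v\|^2+\|w\|^2/\beta)$ is at most $\sum_iv_i(\varphi(v_i)+I_0+u_i)-c\|w\|^2$, which is negative outside a ball. This gives boundedness.

Let $E$ average over the clusters of $P(u)$, and put $z=v-Ev$ and $y=w-Ew$. The vector $z$ is orthogonal to the constants, to $u(t)$, to $\varphi(Ev)$ and to $LEv$. Hence

$$
\begin{aligned}
\frac12\frac{d}{dt}\Big(\|z\|^2+\frac{\|y\|^2}{\beta}\Big)
&=z^T\big(\varphi(v)-\varphi(Ev)\big)-\kappa z^TLz-c\|y\|^2\\
&\le-(\kappa\lambda-\mu)\|z\|^2-c\|y\|^2. \qquad ∎
\end{aligned}
$$

### 2.3 Spatio-temporal symmetries

For a balanced pattern $P$, let $\operatorname{Aut}(P)$ be the group of permutations $\gamma$ of its clusters such that $a(\gamma C,\gamma D)=a(C,D)$ for all $C\ne D$. We say that $u$ *selects the pair* $(P,\gamma)$ if $P=P(u)$, $\gamma\in\operatorname{Aut}(P)$, and there is a shift $\tau$ with

$$
u_{\gamma C}(t)=u_C(t+\tau)\quad\text{for all clusters }C\text{ and all }t. \tag{3}
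$$

This is the spatio-temporal equivariance of [1], applied to the dynamics on $\mathcal M_P$. Taking $\gamma$ to be the identity shows that there are at least as many selectable pairs as patterns.

## 3 Cluster sizes and symmetry breaking

### 3.1 An arithmetic constraint

Let $\Gamma$ be the multiplicative group generated by the positive numbers $a(i,D)$, where $i$ is any cell and $D$ is any set of cells.

**Lemma 3.** *Let $P$ be a balanced pattern of a connected reciprocal network. Then $|C|/|D|\in\Gamma$ for any two clusters $C$ and $D$. Every element of $\operatorname{Aut}(P)$ preserves cluster sizes.*

*Proof.* Counting the conductance between two distinct clusters from both sides gives the familiar identity

$$
|C|\,a(C,D)=|D|\,a(D,C).
$$

This proves the first claim for adjacent clusters, and connectedness extends it to all pairs.

For $\gamma\in\operatorname{Aut}(P)$, the same identity gives $|\gamma C|/|C|=|\gamma D|/|D|$ for adjacent clusters. This ratio is therefore the same for all clusters. It equals 1 because $\sum_C|\gamma C|=\sum_C|C|$. ∎

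**Example.** The $5\times5$ toric grid has balanced patterns with clusters of five cells, such as its rows. It also has balanced patterns with clusters of one cell. No balanced pattern has both, in this or any other 4-junction network, because $5\notin\Gamma$.

This restriction on individual patterns is too weak to give (1). For even $k$ it allows every division of the input cells into pairs, and there are $k^{(1/2-o(1))k}$ of those. We will use the fact that it also applies to every join of patterns.

### 3.2 Fans

Let $X$ be a finite nonempty set. A family $\mathcal F$ of partitions of $X$ is *closed* if it is closed under joins and contains the discrete partition, whose blocks are single points. A *block of $\mathcal F$* is a block of any of its members. Each point $x$ has a positive integer *mass* $m(x)$, and $m(B)=\sum_{x\in B}m(x)$.

A *fan of size $q$* consists of a nonempty set $K\subset X$ and $q$ distinct points $y_1,\dots,y_q$ outside $K$ such that

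$$
K\cup J\ \text{ is a block of }\mathcal F\ \text{ for every }J\subseteq\{y_1,\dots,y_q\}.
$$

Thus the points $y_j$ can be attached to $K$ independently of one another.

**Lemma 4.** *Let $\mathcal F$ be closed, let $\Gamma$ be a multiplicative group of positive reals, and let $m_0>0$. Suppose that $m(B)/m_0\in\Gamma$ for every block $B$ of $\mathcal F$.*

*(a) If $\Gamma$ is generated by integers smaller than a prime $p$, every fan has size at most $p-2$.*

*(b) If $\Gamma$ has at most $s$ generators, every fan has size at most $2^{16s+8}$.*

*Proof.* (a) For each block $B$, the rational number $m(B)/m_0$ has a well-defined nonzero residue modulo $p$. This applies in particular to single points.

The subset sums of $p-1$ nonzero residues cover $\mathbb Z/p\mathbb Z$. Indeed, each new residue enlarges the set of sums unless that set is invariant under a nonzero translation, in which case it is already everything. A fan of size $p-1$ would therefore contain a block $K\cup J$ with residue zero, a contradiction.

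(b) We use the theorem of Beukers and Schlickewei [14]: if $G$ is a finitely generated subgroup of $(\mathbb C^*)^2$ of rank $\varrho$, then $x+x'=1$ has at most $2^{8\varrho+8}$ solutions $(x,x')\in G$.

Given a fan of size $q$, put $K_j=K\cup\{y_1,\dots,y_j\}$ for $0\le j<q$. The pairs

$$
\left(\frac{m(K_j\cup\{y_q\})}{m(y_q)},\ -\frac{m(K_j)}{m(y_q)}\right)
$$

are $q$ distinct solutions in $\Gamma\times(\pm\Gamma)$, a group of rank at most $2s$. ∎

### 3.3 Breaking all synchrony with small labels

The main result of this section says that a family without large fans can be broken by integer labels of bounded mean.

**Theorem 1.** *Let $\mathcal F$ be a closed family on $X$ whose fans have size at most $b$, where $b\ge1$ is an integer. There is a function $\xi:X\to\{0,1,2,\dots\}$ such that the discrete partition is the only member of $\mathcal F$ on all of whose blocks $\xi$ is constant, and*

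$$
\sum_{x\in X}m(x)\xi(x)\le b\,m(X),\qquad \max\xi\le(b+1)\ln m(X).
$$

The proof is in Section 6.

**Remark 3.1.** Theorem 1 has a purely combinatorial consequence. Let $p$ be an odd prime. *A join-closed family of partitions of a $k$-set in which no block size is divisible by $p$ has at most $\binom{(p-1)k}{k}\le(e(p-1))^k$ members.*

To see this, fix a member $\pi$. Take its blocks as points, their sizes as masses, and its coarsenings in the family as $\mathcal F$. The proof of Lemma 4(a) gives $b=p-2$. Theorem 1 then labels the $k$ elements by nonnegative integers with sum at most $(p-2)k$. These labels determine $\pi$, which is the coarsest member on whose blocks they are constant.

The base is optimal up to the factor $e$. If $k=(p-1)t$ with $p\nmid t$, the partitions whose block sizes are multiples of $t$ form such a family. For fixed $p$, it has at least $k!/(t!^{\,p-1}(p-1)!)=(p-1)^{k-o(k)}$ members.

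## 4 Control

### 4.1 Main idea

We show that any pattern selected by an arbitrary input is also selected by constant integer currents of bounded mean. There are only exponentially many such inputs.

In Sections 4.2 and 4.3 the network is connected and reciprocal, and satisfies one of two hypotheses. Each defines a constant $b$.

- **(A)** It is a $d$-junction network with $d\ge2$. Put $b=p-2$, where $p$ is the least prime greater than $d$.
- **(B)** Each cell has at most $d$ neighbors, and the conductances take at most $r$ distinct positive real values. Put $b=2^{16s+8}$, where $s=\binom{d+r}{r}$.

Under (A), the group $\Gamma$ of Section 3.1 is generated by integers smaller than $p$. Under (B), each $a(i,D)$ is a sum of at most $d$ conductances, so $\Gamma$ has at most $s$ generators.

### 4.2 Selection by small currents

**Theorem 2.** *Assume (A) or (B). Let $u$ be an input, and let $S$ be the set of cells $i$ with $u_i\not\equiv0$. There is a constant integer input $\chi$, positive on $S$ and zero elsewhere, such that*

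$$
P(\chi)=P(u),\qquad \sum_i\chi_i\le(b+2)k,\qquad \max_i\chi_i\le2+(b+1)\ln k.
$$

*Proof.* Put $P=P(u)$. The set $S$ is a union of clusters of $P$. If $S$ is empty or is a single cluster, its indicator function has the required properties. Otherwise, fix a cluster $R\subset S$. Let $X$ be the set of the other clusters contained in $S$, with masses $m(C)=|C|$.

Let $\mathcal B$ be the set of balanced patterns $Q\ge P$ for which $R$ is a cluster and $S$ is a union of clusters. It contains $P$ and is closed under joins. Each $Q\in\mathcal B$ induces a partition of $X$. Since $S\setminus R$ is a union of clusters of every such $Q$, taking induced partitions commutes with joins. They therefore form a closed family $\mathcal F$.

A block $B$ of $\mathcal F$ corresponds to a cluster of size $m(B)$ in a balanced pattern that also has $R$ as a cluster. Lemma 3 gives $m(B)/|R|\in\Gamma$. By Lemma 4, the fans of $\mathcal F$ have size at most $b$.

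Take $\xi$ from Theorem 1, and define

$$
\chi_i=\begin{cases}0&i\notin S,\\ 1&i\in R,\\ 2+\xi(C)&i\in C\in X.\end{cases}
$$

The two numerical bounds follow from $m(X)\le|S|\le k$.

Let $Q=P(\chi)$. Since $\chi$ is constant on the clusters of $P$, we have $Q\ge P$. The values 0 and 1 separate the complement of $S$ and the cluster $R$ from all other cells, so $Q\in\mathcal B$. The function $\xi$ is constant on the blocks that $Q$ induces on $X$, so those blocks are single points.

Thus $Q$ and $P$ have the same clusters inside $S$. Outside $S$, the input $u$ vanishes. Hence $u$ is constant on every cluster of $Q$, and $Q\le P(u)=P$. ∎

### 4.3 The number of spatial and spatio-temporal symmetries

**Theorem 3.** *Assume (A) or (B). The number of selectable pairs $(P,\gamma)$, and hence the size of the repertoire, is at most*

$$
\binom{(b+3)k}{k}\le\big(e(b+3)\big)^k .
$$

*Under (A), this is at most $(e(p+1))^k\le(2ed)^k$. Under (A) with $d\le4$, the number of pairs is less than $15^k$.*

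*Proof.* For each selectable pair $(P,\gamma)$, choose an input that selects it, and let $S$ be its set of driven cells. Theorem 2 provides an input $\chi$. We use the same $\chi$ for all pairs with the same $P$ and $S$. Regard $\chi$ as a function on the clusters of $P$, and encode the pair by the constant input $\chi\circ\gamma$.

By (3), $\gamma$ permutes the clusters inside $S$, so the code has support exactly $S$. By Lemma 3, $\gamma$ preserves cluster sizes, so the entries of the code sum to at most $(b+2)k$.

We claim that the code determines the pair. A coarsening of $P$ is balanced exactly when it is balanced as a partition of the clusters, with conductances $a(C,D)$. Consequently, $\operatorname{Aut}(P)$ permutes the balanced coarsenings of $P$, and the orbits of any of its elements form a balanced coarsening.

Put $Q=P(\chi\circ\gamma)\ge P$. Then $\gamma Q$ is a balanced coarsening of $P$ on whose clusters $\chi$ is constant. So $\gamma Q=P$, and hence $Q=P$. The code thus determines $S$ and $P$, and therefore $\chi$.

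If also $\chi\circ\gamma'=\chi\circ\gamma$ with $\gamma'\in\operatorname{Aut}(P)$, then $\chi$ is constant on the orbits of $\gamma'\gamma^{-1}$. Since $P(\chi)=P$, each orbit is a single cluster. Hence $\gamma'=\gamma$, which proves the claim.

There are $\binom{(b+3)k}{k}$ vectors of $k$ nonnegative integers with sum at most $(b+2)k$. Under (A), $b+3=p+1\le2d$ by Bertrand's postulate. If $d\le4$, then $p\le5$, and $\binom{6k}{k}\le(6^6/5^5)^k<15^k$. ∎

**Remark 4.1.** The proof of Theorem 2 uses only two properties of the admissible patterns: they are closed under joins, and they are balanced for a matrix satisfying (A) or (B). The resulting bound on the number of patterns therefore does not depend on the cell model. It also holds if other types of links, one-way or not, are added to the network and balance is required for each type separately.

### 4.4 Examples

A network can synchronize more than the selected pattern requires [1]. The following lemma rules this out on the input cells of our examples, so the patterns we count give different asymptotic behaviors. We say that cells $i$ and $j$ *synchronize* if $v_i-v_j\to0$ and $w_i-w_j\to0$.

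**Lemma 5.** *In the setting of Lemma 2, let $\kappa\lambda>\mu$ and let $u$ be constant. Suppose that cells $i$ and $j$ receive the same total conductance, and that all their incoming links come from one and the same cluster of $P(u)$. If they synchronize along some trajectory, then $u_i=u_j$.*

*Proof.* The source cells synchronize by Lemma 2, so the difference of the two coupling terms tends to zero. The trajectory is bounded, so $\varphi(v_i)-\varphi(v_j)\to0$. Hence $\dot v_i-\dot v_j\to u_i-u_j$. This limit must vanish because $v_i-v_j$ is bounded. ∎

#### 4.4.1 A tree that nearly attains the bound

**Theorem 4.** *For $d\ge3$ and $k\ge d-1$, some $d$-junction network with at most $k$ input cells has a repertoire of size at least*

$$
\big((d-1)!\big)^{\lfloor k/(d-1)\rfloor-1}\ \ge\ (d/e)^{k-2d}.
$$

*These patterns are selected by constant inputs. For $\kappa$ large enough, each of these inputs synchronizes two input cells exactly when they receive equal currents.*

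*Proof.* Put $H=\lfloor k/(d-1)\rfloor$. Take a path of $H$ cells. Attach a hub to each path cell, and attach $d-1$ leaves to each hub. The leaves are the input cells. This tree has maximum degree $d$.

Give the leaves of each hub the currents $1,\dots,d-1$ in some order, using a fixed order at the first hub. Form one cluster from the path, one from the hubs, and one from the leaves carrying each current.

This pattern is balanced. Each path cell and each leaf has one link to the hubs. Each hub has one link to the path and one to each leaf cluster. There are no other links between clusters. So the pattern refines $P(u)$, and two leaves lie in the same cluster of $P(u)$ exactly when their currents agree.

The $((d-1)!)^{H-1}$ choices of orders give distinct partitions of the leaves. Lemmas 2 and 5 give the claim about trajectories. Finally,

$$
\frac{d^{\,d-1}}{(d-1)!}=\prod_{j=1}^{d-1}\Big(1+\frac1j\Big)^j\le e^{d-1}
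\quad\text{and}\quad (d-1)(H-1)\ge k-2d. \qquad ∎
$$

The lower bound in (1) is trivial for $k<d-1$. Theorems 3 and 4 therefore prove (1).

#### 4.4.2 A one-way ring of layers that selects every partition

**Theorem 5.** *For every $k\ge3$, there is a connected network with $k$ input cells and at most $2k(\log_2k+2)$ cells in all, with the following properties.*

1. *Every cell has two incoming and two outgoing links, all of unit conductance.*
2. *For $\kappa$ large enough, under every constant input and from every initial state, two input cells synchronize exactly when they receive equal currents.*
3. *The repertoire has at least $B_k$ patterns. If the reverse of every link is added, it has fewer than $15^k$.*

*Proof.* Put $\ell=\lceil\log_2k\rceil$. The cells are the pairs $(j,x)$, with layer $j$ taken modulo $\ell+1$ and position $x$ taken modulo $2^\ell$. We use de Bruijn wiring between consecutive layers:

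$$
(j+1,x)\ \text{ receives a link from each of }\ (j,2x)\ \text{ and }\ (j,2x+1).
$$

Each cell also has two outgoing links. Every cell can be reached from layer 0, and each cell of layer $\ell$ can be reached from every cell of layer 0. So the network is connected, and Lemma 2 applies. Choose any $k$ cells of layer 0 as the input cells.

Given an input $u$, partition layer 0 according to equality of inputs. For $1\le j\le\ell$, partition layer $j$ according to $x$ modulo $2^{\ell-j}$. This pattern is balanced, for the following reasons.

- Two cells in a cluster of layer 1 have the same two sources.
- Let $1\le j<\ell$. If $x\equiv x'$ modulo $2^{\ell-j-1}$, then $2x\equiv2x'$ and $2x+1\equiv2x'+1$ modulo $2^{\ell-j}$. So two cells in a cluster of layer $j+1$ have their corresponding sources in the same clusters.
- Every cell of layer 0 has both sources in layer $\ell$, which is a single cluster.

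The pattern therefore refines $P(u)$. Two input cells lie in the same cluster of $P(u)$ exactly when their inputs agree, so all $B_k$ partitions of the input cells occur. Lemmas 2 and 5 give property 2.

Adding the reverse links produces a 4-junction network, to which Theorem 3 applies. ∎

## 5 Discussion

The selection mechanism of [1] has a capacity that depends on the kind of link. For $k\ge d^2$, the best $d$-junction networks offer $\log_2d+O(1)$ bits of choice per input cell, with an absolute implied constant. Neither additional cells nor elaborate waveforms can exceed this. One-way networks of bounded degree offer $(1-o(1))\log_2k$ bits per input cell, which is asymptotically the most that any network can offer. The difference comes from the identity in Lemma 3, which ties the sizes of neighboring clusters together only when links are reciprocal.

The results have three limits.

First, we count flow-invariant synchrony, which is what the mechanism guarantees. The upper bounds do not address approximate synchrony, or coincidences that occur only along particular trajectories. In the examples, the coupling strength used to ensure convergence is allowed to depend on $k$.

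Second, we do not find the exact exponential base of $N_d(k)$. For large $d$, our bounds place it between $d/e$ and $(1+o(1))ed$.

Third, hypothesis (B) allows finely tuned real conductances, but only a bounded number of distinct values. We do not know whether a connected reciprocal network of bounded degree can have a superexponential repertoire when that number is unrestricted.

## 6 Appendix

Throughout, $\mathcal F$ is a closed family on $X$ whose fans have size at most $b$, with $b\ge1$.

The *support* of a partition is the union of its blocks that have at least two points. A set $Z\subseteq X$ is *free* if no member of $\mathcal F$ other than the discrete partition has its support inside $Z$. Sets with at most one point are free, and subsets of free sets are free.

### 6.1 A free set excludes few points

**Lemma 6.** *Let $Z$ be free, and let $W\subseteq X\setminus Z$. Suppose that $Z\cup\{y\}$ fails to be free for every $y\in W$. Then $|W|\le b|Z|$.*

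*Proof.* For each $y\in W$, choose a nondiscrete $\sigma_y\in\mathcal F$ with support inside $Z\cup\{y\}$. Since $Z$ is free, the support contains $y$. The block of $y$ is therefore $\{y\}\cup A_y$, where $\emptyset\ne A_y\subseteq Z$. Let $\rho_y$ be the restriction of $\sigma_y$ to $Z$.

For $I\subseteq W$, put

$$
\sigma_I=\bigvee_{y\in I}\sigma_y\in\mathcal F,\qquad \rho_I=\bigvee_{y\in I}\rho_y,
$$

where an empty join is discrete. A point $y\in W$ is a singleton in every $\sigma_{y'}$ with $y'\ne y$. This gives the following description.

> $(*)$ The partition $\sigma_I$ is obtained from $\rho_I$ by adding each $y\in I$ to the block that contains $A_y$. All other points outside $Z$ remain single.

Let $\rho_W$ have $\nu$ blocks. Starting from $I=\emptyset$, add points of $W$ one at a time, each making $\rho_I$ strictly coarser, until $\rho_I=\rho_W$. Each addition reduces the number of blocks, so

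$$
|I|\le|Z|-\nu .
$$

Let $K_1,\dots,K_\nu$ be the blocks of $\sigma_I$ that meet $Z$. For $y\in W\setminus I$, the set $A_y$ lies in one block of $\rho_W=\rho_I$, and hence in exactly one $K_j$. Let $W_j$ be the set of these $y$.

For every $J\subseteq W_j$, we have $\rho_{I\cup J}=\rho_I$. By $(*)$, the set $K_j\cup J$ is a block of $\sigma_{I\cup J}$. So $K_j$ and the points of $W_j$ form a fan, and $|W_j|\le b$. Therefore

$$
|W|\le|Z|-\nu+b\nu\le b|Z|. \qquad ∎
$$

### 6.2 A free set of large mass

**Lemma 7.** *There is a free set $Z$ with $m(Z)\ge m(X)/(b+1)$.*

*Proof.* We use the greedy argument of [13]. List the points as $x_1,\dots,x_N$, with masses $m_1\ge\dots\ge m_N$, and put $m_{N+1}=0$. Start from $Z_0=\emptyset$. Let $Z_j=Z_{j-1}\cup\{x_j\}$ if this set is free, and let $Z_j=Z_{j-1}$ otherwise.

If $y$ was rejected at or before step $j$, then $Z_j\cup\{y\}$ is not free. Lemma 6 gives $j-|Z_j|\le b|Z_j|$. Summation by parts yields

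$$
m(Z_N)=\sum_{j=1}^N(m_j-m_{j+1})|Z_j|\ \ge\ \frac1{b+1}\sum_{j=1}^N(m_j-m_{j+1})\,j=\frac{m(X)}{b+1}. \qquad ∎
$$

### 6.3 Proof of Theorem 1

We use induction on $|X|$. Take $Z$ from Lemma 7, and put $Y=X\setminus Z$. Then $Z$ is nonempty, and

$$
m(Y)\le\frac b{b+1}\,m(X).
$$

If $Y$ is empty, then $\mathcal F$ contains only the discrete partition, and $\xi=0$ works.

Otherwise, consider the members of $\mathcal F$ for which $Y$ is a union of blocks. Let $\mathcal F_Y$ be the family of their restrictions to $Y$. These members are closed under joins, and restriction to $Y$ commutes with their joins. So $\mathcal F_Y$ is closed. Its blocks are blocks of $\mathcal F$, so its fans have size at most $b$.

Let $\xi_Y$ be the function given by the induction hypothesis. Put $\xi=0$ on $Z$ and $\xi=1+\xi_Y$ on $Y$.

Suppose that $\xi$ is constant on all blocks of some $\sigma\in\mathcal F$. Then $Y$ is a union of blocks of $\sigma$. The restriction of $\sigma$ to $Y$ belongs to $\mathcal F_Y$, and it is discrete by the choice of $\xi_Y$. So the support of $\sigma$ lies inside the free set $Z$, and $\sigma$ is discrete.

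Finally,

$$
\sum_{x\in X}m(x)\xi(x)\le(1+b)\,m(Y)\le b\,m(X).
$$

Since $\ln\frac b{b+1}\le-\frac1{b+1}$, we also have

$$
\max\xi\le1+(b+1)\ln m(Y)\le(b+1)\ln m(X). \qquad ∎
$$

## References

[1] L. Gérard and J.-J. Slotine. Neuronal networks and controlled symmetries, a generic framework. arXiv:q-bio/0612049, 2006.

[2] Q.-C. Pham and J.-J. Slotine. Stable concurrent synchronization in dynamic system networks. *Neural Networks*, 20:62–77, 2007.

[3] G. Russo and J.-J. Slotine. Symmetries, stability, and control in nonlinear systems and networks. *Physical Review E*, 84:041929, 2011.

[4] M. Golubitsky, I. Stewart, and A. Török. Patterns of synchrony in coupled cell networks with multiple arrows. *SIAM Journal on Applied Dynamical Systems*, 4:78–100, 2005.

[5] I. Stewart. The lattice of balanced equivalence relations of a coupled cell network. *Mathematical Proceedings of the Cambridge Philosophical Society*, 143:165–183, 2007.

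[6] J. M. Neuberger, N. Sieben, and J. W. Swift. Invariant synchrony subspaces of sets of matrices. arXiv:1908.05797, 2019.

[7] F. Lo Iudice, A. Di Meglio, F. Della Rossa, and F. Sorrentino. Controlling consensus in networks with symmetries. arXiv:2005.11667, 2020.

[8] M. Sharf and D. Zelazo. Cluster assignment in multi-agent systems. arXiv:2203.06642, 2022.

[9] E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences*, 25:42–65, 1982.

[10] L. Babai, P. J. Cameron, and P. P. Pálfy. On the orders of primitive groups with restricted nonabelian composition factors. *Journal of Algebra*, 79:161–168, 1982.

[11] L. Babai. Asymmetric coloring of locally finite graphs and profinite permutation groups: Tucker's conjecture confirmed. arXiv:2110.08492, 2021.

[12] A. Bochert. Ueber die Zahl der verschiedenen Werthe, die eine Function gegebener Buchstaben durch Vertauschung derselben erlangen kann. *Mathematische Annalen*, 33:584–590, 1889.

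[13] B. Korte and D. Hausmann. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics*, 2:65–74, 1978.

[14] F. Beukers and H. P. Schlickewei. The equation $x+y=1$ in finitely generated groups. *Acta Arithmetica*, 78:189–199, 1996.
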